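# Linear Convergence without Sparse Minimisers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Tikhonov regularisation on $\ell^2$ with penalty terms $\sum_\lambda w_\lambda\phi(x_\lambda)$ that satisfy Grasmair's conditions for well-posedness. We ask whether such a method can, for all injective operators, converge for every solution in $\ell^2$ and converge linearly for every sparse solution. This is impossible if $\phi$ is real valued and continuous. With bounded weights and the discrepancy principle, it is achieved by a staircase approximation of $t^2$, although the minimisers are then generically not sparse. More generally, we give a necessary and sufficient condition on $\phi$ and the weights for the linear rate to hold for all injective operators and all sparse solutions of finite penalty. If it fails and the weights do not tend to infinity, convergence can be arbitrarily slow under every parameter choice. For $\phi$ of order $|t|^r$ at zero, $0<r\le2$, we also treat each single injective operator with non-closed range and each single sparse solution of finite penalty. There the linear rate is attainable exactly if $\phi$ is $r$-Hölder from below at the non-zero coefficients of the solution.

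**MSC:** 65J20, 47A52.

**Keywords:** Tikhonov regularisation, sparsity, discontinuous penalty terms, converse results.

## 1 Introduction

If the solution of an ill-posed equation $Ax=y$ is expected to have few non-zero coefficients, it is commonly approximated by minimisers of

$$\mathcal T_\alpha(x,y)=\|Ax-y\|^2+\alpha\mathcal R(x),\qquad \mathcal R(x)=\sum_\lambda w_\lambda\phi(x_\lambda),$$

where $\phi$ has a kink or a cusp at zero [3, 5, 7]. The error can then be of the order of the noise level $\delta$, whereas for $\phi(t)=t^2$ the rate saturates at $\delta^{2/3}$ [11]. In exchange, $\mathcal R$ is infinite on most of $\ell^2$. Thus the general convergence theory no longer covers every solution, and the expectation of sparsity may be costly if it is wrong.

Grasmair [7] admits arbitrary lower semi-continuous functions $\phi$ and relates three properties of the method to their growth at zero. Quadratic growth yields well-posedness, linear growth yields sparse minimisers, and infinite slope, together with a one-sided Lipschitz condition, yields a linear rate that needs no source condition. This suggests that one must enforce sparsity in order to obtain the linear rate. We therefore ask:

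*Can one penalty term of this form give, for all injective operators, convergence for every solution in $\ell^2$ and linear convergence for every sparse solution?*

The answer is no for real valued continuous $\phi$, and yes within the class considered in [7]. To prove this, we determine all penalty terms in that class which give the linear rate for all injective operators and all sparse solutions of finite penalty. What matters is how the growth of $\phi$ at zero compares with its descent at the other points. Slow growth is harmless if the descent is equally slow.

## 2 Overview of the Results

Let $\ell^2=\ell^2(\mathbb N)$, let $Y$ be a Hilbert space, and let $A\colon\ell^2\to Y$ be bounded and linear. All spaces are real. Throughout the paper, $\phi\colon\mathbb R\to[0,+\infty]$ is finite at some $\hat t\ne0$, the weights $w_\lambda$ are positive, and the following conditions from [7] hold.

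*C1* The function $\phi$ is lower semi-continuous and vanishes at zero.

*C2* $\phi(t)\to+\infty$ as $|t|\to\infty$.

*C3* For some $p\ge1$ and $C>0$ one has $\phi(t)\ge C|t|^{2p}/(1+|t|^{2p})$ on $\mathbb R$, and $(1/w_\lambda)_\lambda\in\ell^q$ with $1/q=p-1$.

In particular, $w_*:=\inf_\lambda w_\lambda>0$, and $\underline\phi(\rho):=\inf_{|s|\ge\rho}\phi(s)>0$ for $\rho>0$. By [7, Props. 3.1, 3.4, 3.7, 4.1], the sublevel sets of $\mathcal R$ are weakly compact, $\mathcal T_\alpha(\cdot,y)$ always has a minimiser, and $\mathcal R$ has the Radon–Riesz property: if $x_k\rightharpoonup x$ and $\mathcal R(x_k)\to\mathcal R(x)<\infty$, then $\|x_k-x\|\to0$. By [7, Prop. 4.5], all minimisers have finite support if, in addition,

*C3′* $\phi(t)\ge C|t|/(1+|t|)$ on $\mathbb R$ for some $C>0$.

We call a sequence *sparse* if its support is finite and, to avoid a trivial case, non-empty. For $\Omega\subset\mathbb N$, we denote by $\pi_\Omega$ and $\pi_\Omega^\perp$ the coordinate projections onto $\Omega$ and its complement, and by $1_\Omega$ the indicator sequence.

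We use two measures of the error at a solution $x^\dagger$. Let $\mathcal M(y)$ be the set of all minimisers of $\mathcal T_\alpha(\cdot,y)$ for all $\alpha>0$. Then

$$E(\delta):=\sup_{\|y^\delta-Ax^\dagger\|\le\delta}\ \inf_{x\in\mathcal M(y^\delta)}\|x-x^\dagger\|$$

is a lower bound for the worst-case error of every parameter choice, even one that knows $x^\dagger$. All negative results concern $E$.

Positive results concern the *sequential discrepancy principle* [1, 12]. Fix any $\alpha_0>0$, $0<\theta<1$, and $\tau>1$. For $j=0,1,\dots$ choose a minimiser of $\mathcal T_{\alpha_j}(\cdot,y^\delta)$ with $\alpha_j=\theta^j\alpha_0$, and return the first one whose residual is at most $\tau\delta$. If $\mathcal R(x^\dagger)<\infty$, the procedure stops. We denote by $H(\delta)$ the supremum of its error over all data with $\|y^\delta-Ax^\dagger\|\le\delta$ and all choices of minimisers. Thus $E\le H$.

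We say that convergence is *arbitrarily slow* at $x^\dagger$ if, for every positive function $\psi$ with $\psi(\delta)\to0$ as $\delta\to0$, some compact injective $A\colon\ell^2\to\ell^2$ satisfies $\limsup_{\delta\to0}E(\delta)/\psi(\delta)=\infty$. We call $\mathcal R$ *consistent* if $E(\delta)\to0$ for every compact injective $A\colon\ell^2\to\ell^2$ and every $x^\dagger\in\ell^2$.

For $t\neq0$ with $\phi(t)<\infty$, define the *descent modulus*

$$\omega_t(\rho):=\sup_{u\ne t}\ \bigl(\phi(t)-\phi(u)\bigr)_+\min\Bigl\{1,\frac{\rho^2}{|u-t|^2}\Bigr\},\qquad\rho\ge0 .$$

The new condition is the following one, imposed at such a point $t$.

*C5* For every $M>0$ there is $n\in\mathbb N$ such that
$$M\,\omega_t(|s|/n)\le w_\lambda\phi(s)\qquad\text{for all }\lambda>n\text{ and }|s|\le 1/n .$$

Moreover, $\phi$ is *$r$-Hölder from below* at $t$ if $\phi(u)\ge\phi(t)-C|u-t|^r$ for some $C$ and all $u$. Since $\phi\ge0$, it suffices to check this near $t$.

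The linear rate holds for all injective operators and all sparse solutions of finite penalty if and only if *C5* holds at every $t\neq0$ with $\phi(t)<\infty$ (see Theorem 4.4). If $\liminf_\lambda w_\lambda<\infty$, there is no intermediate case: failure of *C5* makes convergence arbitrarily slow at some sparse solution. For $\phi$ of order $|s|^r$ at zero, $0<r\le 2$, the linear rate at a given sparse solution of finite penalty holds either for all injective operators with non-closed range or for none of them. The criterion is the $r$-Hölder property from below at the non-zero coefficients (see Theorem 4.7).

A consistent penalty term satisfies *C5* at all these points exactly if $\phi$ is $2$-Hölder from below there, which excludes real valued continuous functions (see Theorem 5.3). The staircase in Example 2.2 has this property. Near a sparse solution, and as long as its non-zero coefficients stay on their steps, it even yields an error bound in terms of $\delta$ and the $\ell^2$ norm of the non-sparse part (see Theorem 5.5).

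The closest earlier results are [7, Thm. 5.1] and the theorem of Flemming and Gerth [6]. The former proves the linear rate if the $\mathcal R$-minimising solution is unique and sparse, $A$ is injective on its support, and condition *C4* of [7] holds. As used there, *C4* says that $\phi$ is $1$-Hölder from below and that $\phi(s)/|s|\to\infty$ at zero. The latter proves the linear rate at sparse solutions for $\phi(t)=|t|$ and injective weak\*-to-weak continuous operators on $\ell^1$, with the error measured in $\ell^1$. For injective operators on $\ell^2$ and the $\ell^2$ error, *C5* covers both cases and cannot be weakened.

Rates for non-convex penalty terms under range conditions are derived in [2, 3, 8, 16]. Linear convergence has been characterised for $\ell^1$ regularisation in [10], and for convex penalty terms in finite dimensions in [14]. Non-sparse solutions in $\ell^1$ are treated in [4, 6]. Solutions of infinite penalty are included in [13], where $A$ obeys a two-sided estimate in a weighted $\ell^2$ norm. To our knowledge, all earlier linear rates for separable penalty terms and ill-posed problems require at least linear growth of $\phi$ at zero.

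In the examples, we take $w_\lambda=1$.

**Example 2.1 (Classical Penalty Terms).** The functions $|t|^r$ with $0<r\le1$, $\log(1+|t|)$, and $|t|+t^2$ satisfy *C5* at every $t\neq0$. None of them is consistent (see Proposition 5.2). The functions $|t|^r$ with $1<r\le2$ violate *C5* at every $t\ne0$. ■

**Example 2.2 (Staircase).** For $b>1$ let $\phi_b(0)=0$ and

$$\phi_b(t):=b^{2k}\qquad\text{if } b^{k-1}<|t|\le b^k,\ k\in\mathbb Z .$$

Then $t^2\le\phi_b(t)\le b^2t^2$, and every point is a local minimiser of $\phi_b$. Hence $\phi_b$ is lower semi-continuous and $2$-Hölder from below everywhere. It satisfies *C1*–*C3* and *C5*, but neither *C3′* nor *C4*. ■

**Example 2.3 (Cantor Staircase).** Let $\phi$ be even, with $\phi(0)=0$ and $\phi(b^k)=b^{2k}$, and interpolate on each interval $[b^{k-1},b^k]$ by an affine copy of the Cantor function. This continuous penalty term is consistent. For injective operators, it gives the linear rate at every sparse solution whose non-zero coefficients avoid a certain closed null set. Nevertheless, convergence is arbitrarily slow at some sparse solution. ■

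## 3 The Descent of the Penalty Term

We first collect the properties of $\omega_t$. Then we show that, under *C5*, the penalty term increases in all directions that $A$ nearly annihilates.

**Lemma 3.1 (Descent Modulus).** *Let $t\ne0$ and $\phi(t)<\infty$.*

1. *For $\rho>0$ we have $0<\omega_t(\rho)\le\phi(t)$, and $\omega_t(\rho)\to0$ as $\rho\to0$.*
2. *For $K\ge1$ we have $\omega_t(\rho)\le\omega_t(K\rho)\le K^2\omega_t(\rho)$.*
3. *For $u\in\mathbb R$ we have $\phi(t)-\phi(u)\le\omega_t(|u-t|)$.*
4. *For $z\in\ell^2$ we have $\omega_t(\|z\|)\le\sum_\lambda\omega_t(|z_\lambda|)$.*
5. *If $0<r\le2$, $\phi$ is $r$-Hölder from below at $t$, and $\phi(s)\ge c|s|^r$ near zero with $c>0$, then C5 holds at $t$.*

*Proof.* Positivity follows by taking $u=0$. Given $\varepsilon>0$, lower semi-continuity provides $\eta>0$ with $\phi(t)-\phi(u)\le\varepsilon$ for $|u-t|\le\eta$. Hence $\omega_t(\rho)\le\max\{\varepsilon,\phi(t)\rho^2/\eta^2\}$, which gives the limit in Item 1. The upper bound and Items 2 and 3 follow from the definition.

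For $z\ne0$, Item 2 yields $\omega_t(|z_\lambda|)\ge\omega_t(\|z\|)z_\lambda^2/\|z\|^2$, and summation gives Item 4.

In Item 5, the inequality $d^r\min\{1,\rho^2/d^2\}\le\rho^r$ shows that $\omega_t(\rho)\le C\rho^r$. Thus $\omega_t(|s|/n)\le Cn^{-r}\phi(s)/c$ for small $s$. □

**Lemma 3.2.** *If $\phi$ is real valued and continuous, there are $t>0$ and $\varepsilon>0$ such that $\phi(t)-\phi(u)\ge\varepsilon(t-u)$ for $0\le u\le t$.*

*Proof.* Put $\varepsilon=\phi(1)/2$, and let $t$ maximise $\phi(u)-\varepsilon u$ over $[0,1]$. The maximum is positive, so $t>0$. □

**Lemma 3.3.** *Let $x^\dagger$ be the unique $\mathcal R$-minimising solution of $Ax=Ax^\dagger$, with $\mathcal R(x^\dagger)<\infty$. If $Ax_k\to Ax^\dagger$ and $\limsup_k\mathcal R(x_k)\le\mathcal R(x^\dagger)$, then $x_k\to x^\dagger$ and $\mathcal R(x_k)\to\mathcal R(x^\dagger)$.*

*Proof.* The sequence is bounded, and each weak cluster point solves the equation with penalty at most $\mathcal R(x^\dagger)$. Thus $x_k\rightharpoonup x^\dagger$. Weak lower semi-continuity gives $\mathcal R(x_k)\to\mathcal R(x^\dagger)$, and the Radon–Riesz property gives norm convergence. □

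For a sparse $x^\dagger$ of finite penalty with support $\Omega$, put

$$\omega:=\sum_{\lambda\in\Omega}w_\lambda\,\omega_{x^\dagger_\lambda},\qquad F(h):=\mathcal R(x^\dagger+h)-\mathcal R(x^\dagger).$$

The function $\omega$ is bounded, positive on $(0,\infty)$, tends to zero at zero, and satisfies Items 2 and 4 of Lemma 3.1. Item 3 gives

$$F(h)\ge\mathcal R(\pi_\Omega^\perp h)-\omega(\|\pi_\Omega h\|)\ge-\omega(\|h\|). \tag{1}$$

The next proof uses injectivity in the same spirit as the density argument in [6].

**Proposition 3.4 (Growth in Unstable Directions).** *Let $A$ be injective, let $x^\dagger$ be sparse with finite penalty, and let C5 hold at its non-zero coefficients. For every $M>0$ there is $L\ge1$ such that*

$$F(h)\ge M\,\omega(\|h\|/L)\qquad\text{whenever }\|h\|>L\|Ah\|. \tag{2}$$

*Proof.* Otherwise there are $h_k$ with $\|h_k\|>k\|Ah_k\|$ and $F(h_k)<M\omega(\|h_k\|/k)$. Since $\omega$ is bounded, so is the sequence $(h_k)$. Hence $Ah_k\to0$ and $\limsup_kF(h_k)\le0$, and Lemma 3.3 shows that $h_k\to0$. Also, $h_k/\|h_k\|\rightharpoonup0$, because every weak cluster point of this sequence lies in the kernel of $A$.

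The inequality in *C5* persists when $n$ is increased. We can therefore choose $n\ge\max\Omega$ such that

$$(M+1)\,\omega(|s|/n)\le w_\lambda\phi(s)\qquad\text{for }\lambda>n,\ |s|\le1/n .$$

Let $P:=\pi_{\{1,\dots,n\}}$. For large $k$ we have $\|h_k\|\le1/n$ and $\|Ph_k\|\le\|h_k\|/(2n)$, and thus $\|h_k-Ph_k\|\ge\|h_k\|/2$. Now (1) and Item 4 of Lemma 3.1 imply

$$F(h_k)\ge(M+1)\,\omega\bigl(\|h_k-Ph_k\|/n\bigr)-\omega(\|Ph_k\|)\ge M\,\omega\bigl(\|h_k\|/(2n)\bigr).$$

For large $k\ge2n$, this contradicts the choice of $h_k$. □

## 4 Linear Convergence

Let $\mathcal R(x^\dagger)<\infty$ and $\|y^\delta-Ax^\dagger\|\le\delta$. Every minimiser $x$ of $\mathcal T_\alpha(\cdot,y^\delta)$ satisfies

$$\|Ax-y^\delta\|^2+\alpha\mathcal R(x)\le\delta^2+\alpha\mathcal R(x^\dagger). \tag{3}$$

Suppose that the discrepancy principle stops at $j\ge1$. Let $x'$ be the minimiser rejected in the preceding step, and let $d>\tau\delta$ be its residual. Then (3) gives

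$$(\tau^2-1)\delta^2\le(1-\tau^{-2})d^2\le\alpha_{j-1}\bigl(\mathcal R(x^\dagger)-\mathcal R(x')\bigr). \tag{4}$$

As in [12], we use this inequality to bound $\alpha_j$ from below.

**Proposition 4.1 (Sufficiency).** *Under the assumptions of Proposition 3.4, we have $H(\delta)=O(\delta)$ as $\delta\to0$.*

*Proof.* Apply Proposition 3.4 with $M=2/(\theta(\tau^2-1))$. Let $x^\dagger+h$ be returned at step $j$. Then $\|Ah\|\le(\tau+1)\delta$, so we are done if $\|h\|\le L\|Ah\|$. Otherwise (2) and (3) give

$$\omega(\|h\|/L)\le\frac{\delta^2}{M\alpha_j}. \tag{5}$$

If $j=0$, the bound $\omega(\rho)\ge\omega(1)\min\{1,\rho^2\}$ shows that $\|h\|\le C\delta$ for small $\delta$.

Let $j\ge1$ and write $x'=x^\dagger+h'$. By (4) we have $F(h')<0$, so (2) forces $\|h'\|\le L\|Ah'\|\le2Ld$. From (1) and Item 2 of Lemma 3.1 we get

$$-F(h')\le\omega(2Ld)\le\frac{d^2}{\tau^2\delta^2}\,\omega(2L\tau\delta).$$

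Inserting this into (4) yields $(\tau^2-1)\delta^2\le\alpha_{j-1}\omega(2L\tau\delta)$. Together with (5), this gives $\omega(\|h\|/L)\le\frac12\omega(2L\tau\delta)$. As $\omega$ is positive and non-decreasing, we conclude that $\|h\|<2L^2\tau\delta$. □

For the converse, we need operators that are very small on prescribed vectors. The construction is related to Seidman's counterexample for least squares projection [15].

**Lemma 4.2.** *Let $S\subset\mathbb N$. Let $z_k\ne0$ have pairwise disjoint finite supports that do not meet $S$, and let $g_k\in\ell^2(S)$ satisfy $\sum_k\|g_k\|/\|z_k\|<\infty$. Given $\eta_k>0$, let $D$ be the diagonal operator with entries $\min\{1/\lambda,\eta_k/\|z_k\|\}$ on $\operatorname{supp}z_k$ and $1/\lambda$ elsewhere. Put*

$$Nx:=\sum_k\frac{\langle x,z_k\rangle}{\|z_k\|^2}\,g_k,\qquad A:=D(I-N).$$

*Then $A$ is compact and injective, and $\|A(g_k+z_k)\|\le\eta_k$.*

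*Proof.* The operator $N$ is bounded and $N^2=0$, so $I-N$ is invertible. Moreover, $D$ is compact and injective, and $(I-N)(g_k+z_k)=z_k$. □

**Lemma 4.3.** *Let $x^\dagger$ have finite support $\Omega$ and finite penalty. Assume that there are $g_k\in\ell^2(\Omega)$ and sparse $z_k$ with*

$$\min\operatorname{supp}z_k\to\infty,\qquad\frac{\|g_k\|}{\|z_k\|}\to0,\qquad\mathcal R(x^\dagger+g_k+z_k)<\mathcal R(x^\dagger).$$

*Then convergence is arbitrarily slow at $x^\dagger$.*

*Proof.* After passing to a subsequence, Lemma 4.2 applies with $S=\Omega$. Put $x_k=x^\dagger+g_k+z_k$. The closed set $\{x:\mathcal R(x)\le\mathcal R(x_k)\}$ has a positive distance $\varepsilon_k$ from $x^\dagger$.

Given $\psi$, choose $0<\delta_k<1/k$ with $k\psi(\delta_k)\le\varepsilon_k$, and take $A$ from Lemma 4.2 with $\eta_k=\delta_k$. The data $Ax_k$ have noise level at most $\delta_k$. Since $x_k$ fits them exactly, every $x\in\mathcal M(Ax_k)$ satisfies $\mathcal R(x)\le\mathcal R(x_k)$. Hence $E(\delta_k)\ge\varepsilon_k\ge k\psi(\delta_k)$. □

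**Theorem 4.4 (Characterisation).** *Under C1–C3, the following are equivalent:*

1. *Condition C5 holds at every $t\ne0$ with $\phi(t)<\infty$.*
2. *$H(\delta)=O(\delta)$ for every injective $A$ and every sparse $x^\dagger$ of finite penalty.*
3. *$E(\delta)=O(\delta)$ for every compact injective $A\colon\ell^2\to\ell^2$ and every sparse $x^\dagger$ of finite penalty.*

*If they fail and $\liminf_\lambda w_\lambda<\infty$, then convergence is arbitrarily slow at some sparse $x^\dagger$ of finite penalty.*

*Proof.* Proposition 4.1 gives $1\Rightarrow2$, and $2\Rightarrow3$ holds because $E\le H$.

Assume that *C5* fails at $t$. Then there is $M>0$ such that, for each $k$, some $\lambda_k>k$ and $0<|s_k|\le1/k$ satisfy $w_{\lambda_k}\phi(s_k)<M\omega_t(|s_k|/k)$. Choose $u_k$ attaining at least half of the supremum that defines $\omega_t(|s_k|/k)$. With $\gamma_k:=\phi(t)-\phi(u_k)>0$ and $d_k:=|u_k-t|$, we obtain

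$$w_{\lambda_k}\phi(s_k)<M\omega_t(|s_k|/k)\le2M\gamma_k\min\Bigl\{1,\frac{s_k^2}{k^2d_k^2}\Bigr\}. \tag{6}$$

*Case 1: infinitely many weights are at most some $W<\infty$.* Let $m_k:=\lceil k^2d_k^2/s_k^2\rceil$. Choose a set $\Gamma_k$ of $m_k$ indices $\lambda>k$ with $w_\lambda\le W$, and put $z_k:=s_k1_{\Gamma_k}$. Then $\|z_k\|\ge kd_k$. The product of $m_k$ and the minimum in (6) is at most $2$. Hence $\mathcal R(z_k)<M'\gamma_k$ with $M':=4WM/w_*$.

Choose a finite set $\Omega$ with $\sum_{\lambda\in\Omega}w_\lambda\ge M'$, and put $x^\dagger:=t1_\Omega$ and $g_k:=(u_k-t)1_\Omega$. Then $\|g_k\|/\|z_k\|\to0$, and for large $k$,

$$\mathcal R(x^\dagger+g_k+z_k)-\mathcal R(x^\dagger)=\mathcal R(z_k)-\gamma_k\sum_{\lambda\in\Omega}w_\lambda<0 .$$

By Lemma 4.3, convergence is arbitrarily slow at $x^\dagger$. This proves the last assertion, and Item 3 fails.

*Case 2: $d_k/|s_k|\to0$ along a subsequence.* Put $z_k:=s_ke_{\lambda_k}$. By (6), $\mathcal R(z_k)<2M\gamma_k$. The argument of Case 1 applies along this subsequence with $M':=2M$, and Item 3 fails.

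*Case 3: $d_k\ge c|s_k|$ for some $c>0$ and all $k$.* Restrict $k$ to an infinite set on which the indices $\lambda_k$ are distinct. Let $A$ be diagonal, with entry $k^{-1/2}$ at $\lambda_k$ and entry $1/\lambda$ at all other indices $\lambda$, including $\lambda=1$. Put

$$x^\dagger:=te_1,\qquad y_k:=A(x^\dagger+s_ke_{\lambda_k}),\qquad\delta_k:=|s_k|/\sqrt k=\|y_k-Ax^\dagger\|.$$

Fix $K\ge1$, let $k$ be large, and suppose that a minimiser $x$ of $\mathcal T_\alpha(\cdot,y_k)$ satisfies $\|x-x^\dagger\|\le K\delta_k$.

Then $|x_{\lambda_k}|\le|s_k|/2$. Replacing this coefficient by $s_k$ cannot lower the functional, so by (6),

$$\frac{\delta_k^2}4\le\alpha w_{\lambda_k}\phi(s_k)\le\frac{2M\alpha\gamma_k\delta_k^2}{kd_k^2}.$$

Thus $\alpha\gamma_k/d_k^2\ge k/(8M)$. On the other hand, Lemma 3.1 and (6) give

$$\phi(t)-\phi(x_1)\le\omega_t(K\delta_k)\le K^2k\,\omega_t(|s_k|/k)\le\frac{2K^2\gamma_k}{c^2k}\le\frac{\gamma_k}2 .$$

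Replacing $x_1$ by $u_k$ therefore shows that

$$\alpha w_1\gamma_k/2\le\alpha w_1\bigl(\phi(x_1)-\phi(u_k)\bigr)\le d_k^2 .$$

For large $k$, the two bounds on $\alpha\gamma_k/d_k^2$ are incompatible. Hence $E(\delta_k)/\delta_k\to\infty$, and Item 3 fails. □

The following consequence explains why linear rates and sparse minimisers usually appear together.

**Corollary 4.5.** *Let $\phi$ be real valued and continuous. Then the statements of Theorem 4.4 imply C3′. If $\phi$ is also locally Lipschitz on $\mathbb R\setminus\{0\}$, they are equivalent to C3′.*

*Proof.* At the point $t$ of Lemma 3.2 we have $\omega_t(\rho)\ge\varepsilon\rho$ for $\rho\le t$. Condition *C5* with $M=1$ and $\lambda=n+1$ gives $\phi(s)\ge c|s|$ near zero. As $\underline\phi$ is positive, *C3′* follows. The converse is Item 5 of Lemma 3.1 with $r=1$. □

If $\Omega$ is finite and $A$ is injective on $\ell^2(\Omega)$, then $\|\pi_\Omega h\|\le C\|A\pi_\Omega h\|$. As in [9], it follows that

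$$\|h\|\le C'\bigl(\|Ah\|+\|\pi_\Omega^\perp h\|\bigr)\qquad\text{for all }h\in\ell^2. \tag{7}$$

**Remark 4.6.** The last assertion of Theorem 4.4 needs its assumption on the weights. Take $\phi=\phi_b^{\,p}$ with $p>1$ and weights as in *C3*. Then *C5* fails, since $\omega_t(\rho)\ge\omega_t(1)\rho^2$ for $\rho\le1$, while $\phi(s)=o(s^2)$.

Now let $A$ be injective and let $x^\dagger$ be sparse with support $\Omega$. Fix a sufficiently small $\alpha$. By [7, Cor. 4.4], for small $\delta$ every minimiser $x$ is so close to $x^\dagger$ that $\phi(x_\lambda)\ge\phi(x^\dagger_\lambda)$ on $\Omega$. Then (3) gives $\|Ax-y^\delta\|^2+\alpha\mathcal R(\pi_\Omega^\perp x)\le\delta^2$. Hölder's inequality shows that $\|z\|^{2p}\le C\mathcal R(z)$ for all $z$, and (7) yields $E(\delta)=O(\delta^{1/p})$. ■

So far, the operator in the converse statements was of our choosing. For penalty terms of power type at zero, every ill-posed problem detects the condition. The first step of the proof is the mechanism behind classical saturation [11]: a fast rate prevents $\alpha$ from being small.

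**Theorem 4.7 (Fixed Operator).** *Assume C1–C3, and that $c|s|^r\le\phi(s)\le C|s|^r$ near zero for some $0<r\le2$ and $c,C>0$. Let $A$ be injective with non-closed range, and let $x^\dagger$ be sparse with finite penalty. The following are equivalent:*

1. *$\phi$ is $r$-Hölder from below at every non-zero coefficient of $x^\dagger$.*
2. *$H(\delta)=O(\delta)$.*
3. *$E(\delta)=O(\delta)$.*

*Proof.* Lemma 3.1 and Proposition 4.1 give $1\Rightarrow2$, and $2\Rightarrow3$ is clear. Assume that $E(\delta)<K\delta$ for all small $\delta$, and put $\Omega=\operatorname{supp}x^\dagger$.

We first choose the direction of the noise. The operator $B:=A\pi_\Omega^\perp$ differs from $A$ by an operator of finite rank, so its range is not closed. Let $Q$ be the orthogonal projection onto $Z:=\overline{\operatorname{Range}B}$. An operator range of finite codimension is closed, so $\operatorname{Range}B$ has infinite codimension in $Z$. Since $\operatorname{Range}QA$ is the sum of $\operatorname{Range}B$ and a finite dimensional space, there is a unit vector $v\in Z\setminus\operatorname{Range}QA$.

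For every $g\in\ell^2$ we have $Q(v-Ag)\ne0$, and hence $\langle v-Ag,Ae_\mu\rangle\ne0$ for some $\mu\notin\Omega$. By weak compactness of the ball, there are a finite set $\Gamma\subset\mathbb N\setminus\Omega$ and $\varepsilon>0$ such that

$$\max_{\mu\in\Gamma}|\langle v-Ag,Ae_\mu\rangle|\ge\varepsilon\qquad\text{whenever }\|g\|\le K. \tag{8}$$

For each small $\delta$, the data $y^\delta:=Ax^\dagger+\delta v$ admit a parameter $\alpha_\delta$ and a corresponding minimiser $x^\delta=x^\dagger+\delta g$ with $\|g\|\le K$. Choose $\mu$ attaining the maximum in (8), and let $\eta=\pm\varepsilon/\|A\|^2$ have the sign of the inner product. Adding $\delta\eta e_\mu$ to $x^\delta$ lowers the squared residual by at least $\delta^2\varepsilon^2/\|A\|^2$. It raises $\mathcal R$ by at most

$$w_\mu\phi\bigl(\delta(g_\mu+\eta)\bigr)\le C_1\delta^r,$$

with $C_1$ independent of $\delta$ because $\Gamma$ is finite. Minimality thus implies $\alpha_\delta\ge c_1\delta^{2-r}$ with $c_1>0$.

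Now fix $\lambda\in\Omega$, and write $t=x^\dagger_\lambda$ and $t_\delta=x^\delta_\lambda$. Replacing $t_\delta$ by a number $u$ with $|u-t|\le2K\delta$ leaves a residual of at most $(1+4K\|A\|)\delta$. Minimality and the bound on $\alpha_\delta$ give

$$\phi(t_\delta)\le\phi(u)+C_2\delta^r\qquad\text{for }|u-t|\le2K\delta. \tag{9}$$

At the noise level $\delta/2$ we may take $u=t_\delta$, so $\phi(t_{\delta/2})\le\phi(t_\delta)+C_2(\delta/2)^r$. Iterating and using lower semi-continuity, we obtain

$$\phi(t)\le\liminf_{k\to\infty}\phi(t_{2^{-k}\delta})\le\phi(t_\delta)+\frac{C_2\delta^r}{2^r-1}.$$

Combined with (9) for $\delta=|u-t|/(2K)$, this proves Item 1. □

For $r=1$, Item 1 is the one-sided Lipschitz condition contained in *C4*, which is therefore necessary in this setting. For $r>1$ and real valued continuous $\phi$, Lemma 3.2 provides a solution $te_1$ at which the linear rate fails for every injective operator with non-closed range.

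## 5 Consistency

We now turn to solutions that need not be sparse. The first statement is of standard type (see [1]). We include its proof because $\mathcal R$ is not convex.

**Proposition 5.1 (Convergence).** *If $A$ is injective and $\mathcal R(x^\dagger)<\infty$, then $H(\delta)\to0$ as $\delta\to0$.*

*Proof.* Let $\delta_k\to0$, and let $x_k$ be returned with parameter $\alpha^{(k)}$. Then $Ax_k\to Ax^\dagger$. By (3) and Lemma 3.3, it suffices to show that $\delta_k^2/\alpha^{(k)}\to0$.

This is clear along subsequences on which $\alpha^{(k)}$ is bounded away from zero. If $\alpha^{(k)}\to0$, the rejected minimisers satisfy $Ax_k'\to Ax^\dagger$ by (3), and $\mathcal R(x_k')\le\mathcal R(x^\dagger)$ by (4). Hence $\mathcal R(x_k')\to\mathcal R(x^\dagger)$ by Lemma 3.3, and (4) gives the claim. □

**Proposition 5.2 (Divergence).** *Assume that $w_\lambda\to\infty$, or that $\phi(s)/s^2\to\infty$ as $s\to0$. Then there are $x^\dagger\in\ell^2$ and a compact injective $A\colon\ell^2\to\ell^2$ such that $\mathcal M(Ax^\dagger)$ has positive distance from $x^\dagger$. In particular, $\mathcal R$ is not consistent.*

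*Proof.* Let $S$ be the set of even indices. We first find $x^\dagger\in\ell^2(S)$ with

$$\sum_{\lambda\in\operatorname{supp}x^\dagger}w_\lambda\,\underline\phi(|x^\dagger_\lambda|/2)=\infty. \tag{10}$$

If $w_\lambda\to\infty$, place the values $2^{-k}$ at distinct even indices whose weights satisfy $w_\lambda\underline\phi(2^{-k-1})\ge1$. In the other case, $\underline\phi(\rho)/\rho^2\to\infty$ as $\rho\to0$. Then choose $m_k$ with $m_k\underline\phi(2^{-k-1}m_k^{-1/2})\ge1$, and place the values $2^{-k}m_k^{-1/2}$ on disjoint blocks of $m_k$ even indices.

Let $z_k:=\hat t\,1_{\Gamma_k}$, where the $\Gamma_k$ are disjoint finite sets of odd indices so large that $\|z_k\|\ge2^k$. The numbers $\mathcal R(z_k)$ are finite and tend to infinity. The functional $f(x):=\sum_k\langle x,z_k\rangle/\|z_k\|^2$ has norm at most one, and $f(x^\dagger)=0$.

We apply Lemma 4.2 with $g_k=-x^\dagger$. Independently of the numbers $\eta_k$, the even coefficients of $A(x-x^\dagger)$ form the sequence

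$$G(x):=\Bigl(\lambda^{-1}\bigl(x_\lambda-(1-f(x))x^\dagger_\lambda\bigr)\Bigr)_{\lambda\in S}.$$

If $G(x)=0$ and $f(x)\le1/2$, then $\mathcal R(x)=\infty$ by (10). Hence the weakly lower semi-continuous function $\|G\|$ has a positive minimum on the weakly compact set

$$\{x:\mathcal R(x)\le\mathcal R(z_{k+1}),\ f(x)\le1/2\}.$$

Choose $\eta_k>0$ smaller than this minimum. This fixes $A$.

Let $x\in\mathcal M(Ax^\dagger)$ satisfy $\mathcal R(x)\ge\mathcal R(z_1)$. Choose $k$ with $\mathcal R(z_k)\le\mathcal R(x)<\mathcal R(z_{k+1})$. If $f(x)\le1/2$, then

$$\|A(x-x^\dagger)\|\ge\|G(x)\|>\eta_k\ge\|A(z_k-x^\dagger)\|,$$

so $z_k$ has a smaller Tikhonov functional than $x$ for every $\alpha$. This is impossible, and therefore $\|x-x^\dagger\|\ge f(x)>1/2$. All remaining minimisers lie in the closed set $\{x:\mathcal R(x)\le\mathcal R(z_1)\}$, which does not contain $x^\dagger$. □

**Theorem 5.3 (Consistent Penalty Terms).** *Assume C1–C3, and let $\mathcal R$ be consistent. Then the statements of Theorem 4.4 hold if and only if $\phi$ is $2$-Hölder from below at every point where it is finite. Otherwise convergence is arbitrarily slow at some sparse solution of finite penalty. The latter is always the case if $\phi$ is real valued and continuous.*

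*Proof.* By Proposition 5.2, we have $\liminf_\lambda w_\lambda<\infty$, and there are non-zero $s_k\to0$ with $\phi(s_k)\le Cs_k^2$. The first fact forces $p=1$ in *C3*, so $\phi(s)\ge cs^2$ near zero. By Item 5 of Lemma 3.1, the Hölder property implies *C5*.

Conversely, let *C5* hold at $t$. With $M=1$ and $\lambda=n+1$, we obtain $\omega_t(|s_k|/n)\le Cw_{n+1}s_k^2$ for large $k$. Since $\omega_t(\rho)/\rho^2$ is non-increasing, it is bounded on $(0,\infty)$. Item 3 of Lemma 3.1 now shows that $\phi$ is $2$-Hölder from below at $t$. At $t=0$ this property is automatic.

The remaining assertions follow from Theorem 4.4 and Lemma 3.2. □

**Remark 5.4.** Steps are unavoidable. Let $\phi$ be real valued and $2$-Hölder from below everywhere. The sets of points at which the Hölder inequality holds with constant $n$ are closed by lower semi-continuity, and they cover $\mathbb R$. By Baire's theorem, the union of their interiors is dense. In each interior we have $|\phi(u)-\phi(t)|\le n|u-t|^2$. Hence $\phi$ is locally constant on a dense open set. ■

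It remains to show that the favourable case of Theorem 5.3 occurs. Item 3 below also admits non-injective operators, under the assumptions that [7, Thm. 5.1] places on the operator and the solution.

**Theorem 5.5 (Staircase Regularisation).** *Let $\phi=\phi_b$ with $b>1$, and let $0<w_*\le w_\lambda\le w^*<\infty$.*

1. *If $A$ is injective, then $H(\delta)\to0$ for every $x^\dagger\in\ell^2$, and $H(\delta)=O(\delta)$ for every sparse $x^\dagger$.*
2. *If $A$ is injective, then for all $y$ outside a meagre subset of $Y$ no element of $\mathcal M(y)$ has finite support.*
3. *Let $x^0$ be sparse with support $\Omega$. Assume that $x^0$ is the unique $\mathcal R$-minimising solution of $Ax=Ax^0$, and that $A$ is injective on $\ell^2(\Omega)$. Then there are $\varepsilon,C>0$ such that*
$$H(\delta)\le C\bigl(\delta+\|\pi_\Omega^\perp x^\dagger\|_{\ell^2}\bigr)$$
*for all $0<\delta\le\varepsilon$ and all $x^\dagger\in\ell^2$ with $\|x^\dagger-x^0\|\le\varepsilon$ and $\phi_b(x^\dagger_\lambda)=\phi_b(x^0_\lambda)$ for $\lambda\in\Omega$.*

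*Proof.* We have $w_*\|z\|^2\le\mathcal R(z)\le b^2w^*\|z\|^2$ on $\ell^2$. Thus Item 1 follows from Propositions 5.1 and 4.1, Example 2.2, and Item 5 of Lemma 3.1.

For Item 2, let $x\in\mathcal M(y)$ and $x_\mu=0$. Since $\phi_b(s)=O(s^2)$, comparison with $x+se_\mu$ as $s\to0$ shows that $\langle y-Ax,Ae_\mu\rangle=0$. If $x$ belongs to $V_n:=\operatorname{span}\{e_1,\dots,e_n\}$, it follows that $A^*y\in V_n+A^*AV_n$. As $A^*$ has dense range, this confines $y$ to a proper closed subspace of $Y$ that depends only on $n$. The union of these subspaces is meagre.

We turn to Item 3. Every $x^0_\lambda$ is a local minimiser of $\phi_b$. By Lemma 3.3, there is therefore $\kappa>0$ such that the inequalities $\|A(x-x^0)\|\le\kappa$ and $\mathcal R(x)\le\mathcal R(x^0)+\kappa$ together imply

$$\mathcal R(x)\ge\mathcal R(x^0)+w_*\|\pi_\Omega^\perp x\|^2. \tag{11}$$

Fix $0<\alpha_*\le\alpha_0$ with $\alpha_*(\mathcal R(x^0)+\kappa)\le\kappa^2/4$, and write $\sigma:=\|\pi_\Omega^\perp x^\dagger\|\le\varepsilon$. For small $\varepsilon$ we have

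$$\mathcal R(x^\dagger)\le\mathcal R(x^0)+b^2w^*\sigma^2\le\mathcal R(x^0)+\kappa .$$

Let $x$ be returned at step $j$. We claim that $\delta^2/\alpha_j\le C_1(\delta^2+\sigma^2)$, with $C_1$ independent of $x^\dagger$, $\delta$, and the data. This is clear if $\alpha_j\ge\theta\alpha_*$. Otherwise $j\ge1$ and $\alpha_{j-1}<\alpha_*$. By (4) and (3), the rejected minimiser then satisfies $\mathcal R(x')\le\mathcal R(x^\dagger)$ and

$$\|A(x'-x^0)\|\le\kappa/2+2\delta+\|A\|\varepsilon\le\kappa,$$

provided that $\varepsilon$ is small. Hence $\mathcal R(x')\ge\mathcal R(x^0)$ by (11). Now (4) gives $(\tau^2-1)\delta^2\le\alpha_{j-1}b^2w^*\sigma^2$, which proves the claim.

From (3) we obtain $\mathcal R(x)\le\mathcal R(x^0)+C_2(\delta^2+\sigma^2)$. Moreover, $\|A(x-x^0)\|\le(\tau+1)\delta+\|A\|\varepsilon$. After decreasing $\varepsilon$ once more, (11) applies to $x$ and yields $\|\pi_\Omega^\perp x\|\le C_3(\delta+\sigma)$. The assertion follows from (7) with $h=x-x^\dagger$. □

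## 6 Summary

Among the separable penalty terms satisfying *C1*–*C3*, condition *C5* identifies those that converge linearly for all injective operators and all sparse solutions of finite penalty. Unless the weights tend to infinity, the only alternative is arbitrarily slow convergence at some sparse solution. For real valued continuous $\phi$, the condition forces sparse minimisers, and with them divergence for some operator and some solution in $\ell^2$. A staircase approximation of $t^2$ with bounded weights avoids this: for injective operators, one and the same discrepancy principle converges for all solutions and converges linearly for the sparse ones.

All results concern global minimisers, and we have not addressed their computation. The constants in the error bounds depend on the operator and on the sparse solution. For non-injective operators we have given only the sufficient condition in Theorem 5.5, not a characterisation.
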